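# Minimax Analysis of Prior Estimation over VC Classes: Tasks versus Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning, classification tasks are drawn from an unknown prior over a class of VC dimension $d$, and each task is seen through a few labeled points. Yang, Hanneke and Carbonell asked how the minimax risk of estimating an $\alpha$-Hölder prior depends on the number $T$ of tasks and the number $k\ge d$ of labels per task, and how a total budget of $N$ labels is best spent. We answer both questions, with no assumption on the class or on the distribution of the points. Up to a factor $T^{o(1)}$, the worst-case minimax risk is
$$\max\left\{(Tk^{2d})^{-\alpha/(2\alpha+3d)},\ T^{-\alpha/(2\alpha+d)}\right\}.$$
With $N$ labels in total, the risk is of exact order $N^{-\alpha/(2\alpha+d+1)}$, even if labels are allocated sequentially. The main tool is an expansion of every concept of a VC class in monomials of degree $d$, in which no monomial is used too often.

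## 1 Introduction

A system that serves many users meets many small classification tasks. Each user likes or dislikes items according to a personal rule, and reveals this rule on a handful of items only. No single rule can be learned from so little. One may still hope to learn how the rules are distributed in the population, and to use this *prior* when the next user arrives.

This view of transfer learning goes back to Baxter [3]. For rules in a class of VC dimension $d$, Yang et al. [12] proved that $d$ labels per task allow consistent estimation over totally bounded families of priors, and that fewer do not in general. In [13], the same authors studied rates for priors with an $\alpha$-Hölder density. With $T$ tasks and $d$ labels per task, they gave the bounds
$$\tilde O\left(T^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\right)\qquad\text{and}\qquad\Omega\left(T^{-\frac{\alpha}{2(d+\alpha)}}\right).$$
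They also noted the lower bound $\Omega(T^{-\alpha/(2\alpha+d)})$ for unlimited labels. They left open how the risk varies with the number $k$ of labels per task, which $k$ is best for a given total $kT$, and what rate is attainable when $N$ labels may be spread freely over tasks.

Trade-offs of this kind have been studied in other models, such as populations of coins (Tian et al. [9]) and shared representations (Aliakbarpour et al. [1]). For priors over a general VC class, we know of no earlier result describing the dependence on $k$. Our answers are collected in Table 1.

| Data | Worst-case minimax risk |
|---|---|
| $T$ tasks, $d\le k\le T^{1/(2\alpha+d)}$ | $(Tk^{2d})^{-\alpha/(2\alpha+3d)}\,T^{o(1)}$ |
| $T$ tasks, $k\ge T^{1/(2\alpha+d)}$ | $\Theta(T^{-\alpha/(2\alpha+d)})$ |
| $N$ labels, allocated sequentially | $\Theta(N^{-\alpha/(2\alpha+d+1)})$ |

*Table 1: Rates for fixed $d$ and $\alpha$.*

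The difficulty lies in the first line. There the prior must be resolved on a set of $m\gg k$ points, although each task labels only $k$ of them. We therefore write the indicator of each concept as a signed sum of functions that a task has some chance of revealing. To obtain the right power of $k$, we must control both the size of the coefficients and the number of concepts that rely on the same function.

Section 2 presents the model and the estimate. The expansion is constructed in section 3. The rates are stated in section 4, where the upper bounds are proved, and the lower bounds follow in section 5. Four technical lemmas are gathered in section 6.

## 2 A model for prior estimation

### 2.1 Tasks and labels

Let $D$ be a distribution on a space $\mathcal X$, and let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. We set $\rho(g,h)=D(g\ne h)$ and make the usual measurability assumptions. Given a probability measure $\pi_0$ on $\mathcal H$, $L>0$ and $\alpha\in(0,1]$, let $\mathcal F$ be the set of probability densities $f$ with respect to $\pi_0$ such that
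$$|f(g)-f(h)|\le L\rho(g,h)^\alpha\quad\text{for all }g,h\in\mathcal H.$$
Since $\rho\le1$, these densities are bounded by $1+L$. As in [13], $D$, $\mathcal H$ and $\pi_0$ are known.

The tasks $h_1,h_2,\dots$ are drawn independently from the prior $\pi=f\pi_0$. For each $i\le T$, we observe $k$ independent points with law $D$ and their labels under $h_i$. The quantity of interest is
$$R(T,k)=\sup_{\mathcal X,D,\mathcal H,\pi_0}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\int|\hat f-f|\,\mathrm d\pi_0 .$$
For densities, this loss is twice the total variation distance.

Throughout, $K$ and $c$ are positive constants that may change between occurrences. They depend only on $d,\alpha,L$ and, where it appears, $\varepsilon$. We write $[m]=\{1,\dots,m\}$ and $(r,m]=[m]\setminus[r]$.

### 2.2 Sequential designs

A *sequential design* with budget $N$ runs for $N$ steps. At each step it selects a task, old or new, in the light of all past observations. It then receives a fresh point with law $D$ and its label under that task. We define $R^{\rm seq}(N)$ like $R(T,k)$, with the infimum taken over designs and estimates.

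### 2.3 The estimate

A *conjunction* $y$ assigns bits to a set $\operatorname{dom}y\subseteq[m]$, whose size is the *width* of $y$. For $\mathcal C\subseteq\{0,1\}^m$, let $\mathcal C[y]$ be the set of members satisfying $y$, and let $\mathbf 1_y$ be its indicator.

A *mask* is a random set $I\subseteq[m]$ with $|I|\le k$. Put $q(y)=\mathbb P(\operatorname{dom}y\subseteq I)$. Given a probability $\nu$ on $\mathcal C$ and $u\in\mathcal C$, define
$$\Gamma(u)=\min\left\{\sum_y|\lambda_y|\sqrt{\frac{\nu(\mathcal C[y])}{q(y)}}\ :\ \mathbf 1_{\{u\}}=\sum_{y:\,q(y)>0}\lambda_y\mathbf 1_y\ \text{ on }\mathcal C\right\}.\tag{2.1}$$
We say that the mask has *cost at most $\Gamma_0$* if, for every $\mathcal C$ of VC dimension at most $d$ and every $\nu$, the inequality $\sum_u\Gamma(u)\le\Gamma_0$ holds for at least three quarters of the orderings of the coordinates.

Fix such a mask and let $S\sim D^m$. Denote by $\Gamma_S$ the function (2.1) when $\nu$ is the law of $h|_S$ under $\pi_0$ and $\mathcal C$ is its support. By exchangeability, the event $\mathcal E=[\sum_u\Gamma_S(u)\le\Gamma_0]$ has probability at least $3/4$.

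The set $V_S(g)=\{h:h|_S=g|_S\}$ has positive $\pi_0$-measure for almost every $(g,S)$. Put
$$G(g,S)=\frac{\Gamma_S(g|_S)}{\pi_0(V_S(g))},\qquad\bar G(g)=\mathbb E[G(g,S)\mathbf 1_{\mathcal E}],\qquad\mathcal E_g=\mathcal E\cap[G(g,S)\le4\bar G(g)].$$
Markov's inequality and Fubini's theorem give
$$\mathbb P(\mathcal E_g)\ge\tfrac12\qquad\text{and}\qquad\int\bar G\,\mathrm d\pi_0=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_u\Gamma_S(u)\Big]\le\Gamma_0.\tag{2.2}$$

For task $i$, draw an independent copy $I_i$ of the mask. Place $|I_i|$ of the task's labeled points at the positions in $I_i$, and fill the other positions with fresh unlabeled points from $D$. The resulting sequence $S_i$ has law $D^m$, and $S_i,I_i,h_i$ are independent. With $(\lambda_y)$ the minimizer defining $\Gamma_{S_i}(g|_{S_i})$, set
$$\xi_i(g)=\frac{\mathbf 1_{\mathcal E_g}(S_i)}{\mathbb P(\mathcal E_g)\,\pi_0(V_{S_i}(g))}\sum_{y:\ \operatorname{dom}y\subseteq I_i}\frac{\lambda_y}{q(y)}\mathbf 1_y(h_i|_{S_i}),\qquad\hat f=\frac1T\sum_{i=1}^T\xi_i.\tag{2.3}$$
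Only observed labels enter this formula. Approximating $f$ by its averages over the sets $V_S(g)$ is an idea from [13], and the factors $1/q(y)$ are ordinary inverse probability weights.

**Remark 2.1.** Averaging $\hat f$ over the auxiliary randomness does not increase its risk. Replacing it by an almost closest member of $\mathcal F$ multiplies the risk by at most three. The rates are thus the same for deterministic estimates with values in $\mathcal F$.

## 3 The expansion of a concept

In this section and in section 6, $m\ge2$ is a power of two, $\ell=1+\log_2m$, and $\mathcal C\subseteq\{0,1\}^m$ has VC dimension at most $d$. By Sauer's lemma [8], $|\mathcal C|\le(m+1)^d$. We write $g\oplus h$ for the set of coordinates where $g$ and $h$ differ.

A *scale* is a power of two $r\le m$. For $a\ge2$, let $s(a)$ be the scale such that $s(a)<a\le2s(a)$. For $Z\subseteq(r,m]$, put
$$|Z|_r=\sum_{a\in Z}\frac r{s(a)}.$$

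An *$r$-cell* is an equivalence class of $\mathcal C$ under agreement on $[r]$. Each cell $U$ is given an arbitrary *center* $c_U\in U$. A *monomial* is a pair $(U,A)$, with $U$ an $r$-cell and $A\subseteq(r,m]$; the scale is part of the data. Its value and its *capacity* are
$$z^U_A(h)=\prod_{a\in A}\mathbf 1_{[h(a)\ne c_U(a)]}\quad(h\in\mathcal C),\qquad\omega_r(A)=\Big(\frac mr\Big)^d\prod_{a\in A}\frac r{s(a)}.$$

**Theorem 3.1.** *Let $\varepsilon>0$ and let $b<m$ be a scale. For at least three quarters of the orderings of the coordinates, there are coefficients $\lambda_{u,A}$, indexed by $u\in\mathcal C$ and $A\subseteq(b,m]$ with $|A|\le d$, such that*
$$\sum_{u,A}|\lambda_{u,A}|\le Km^{d+\varepsilon}\tag{3.1}$$
*and, for every $b$-cell $U$,*
$$\mathbf 1_{[h=u]}=\mathbf 1_{[h=u\text{ on }[2b]]}\sum_A\lambda_{u,A}\,z^U_A(h)\qquad(u\in U,\ h\in\mathcal C),\tag{3.2}$$
$$\sum_{u\in U}|\lambda_{u,A}|\le Km^\varepsilon\,\omega_b(A)^2\qquad\text{for every }A,\tag{3.3}$$
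$$|h\oplus c_U|_b\le K\ell^3\qquad(h\in U).\tag{3.4}$$

Inequality (3.3) is what produces the dependence on $k$. We can afford the square because our mask will reveal a monomial with probability proportional to its capacity.

The proof uses inclusion-exclusion along a random ordering, as in Goaoc et al. [5]. Its depth is limited by a halving argument in the spirit of Wigderson and Yehudayoff [11]. We first need some definitions and two facts.

Put $\theta_j=2^{j-d-1}/(8d+8)$. A conjunction $y$ of width $j\le d+1$ is *alive* at an $r$-cell $U$ if there is a probability $\mu$ on $\mathcal C[y]$ such that
$$\mu\big(h(a)\ne c_U(a)\big)\le\theta_j\quad\text{for all }a\le r.$$
Otherwise, and in particular if $\mathcal C[y]=\emptyset$, it is *dead*. A monomial $(U,A)$ is *free* if all conjunctions of width at most $d+1$ on subsets of $A$ are alive at $U$. These notions do not depend on the center. Freeness passes to subsets of $A$, and it forces $|A|\le d$.

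**Fact 3.1.** *For fixed $r$ and $A$ with $|A|\le d$, the $r$-cells $U$ for which $(U,A)$ is free form, as patterns on $[r]$, a class of VC dimension at most $d-|A|$. The free monomials of all scales have total capacity at most $\ell(2\ell m)^d$.*

Indeed, suppose these cells shatter a set $B\subseteq[r]$ of size $d+1-|A|$. Since $(d+1)\theta_{d+1}<1$, every pattern on $A$ is realized together with the pattern on $B$ of any such cell. Then $\mathcal C$ shatters $A\cup B$, which is impossible. By Sauer's lemma and the identity $\sum_{a=2}^m1/s(a)=\ell-1$, the total capacity at scale $r$ is at most
$$\sum_{|A|\le d}(r+1)^{d-|A|}\omega_r(A)\le(2\ell m)^d.$$

**Fact 3.2.** *If $y$ is dead at an $r$-cell $U$, there is a set $W\subseteq[r]$ with $|W|\le K\ell$ such that no member of $\mathcal C[y]$ agrees with $c_U$ on $W$.*

To see this, build $W$ greedily. Apply the definition to the uniform distribution on the members of $\mathcal C[y]$ not yet excluded: some coordinate excludes a fraction $\theta_0$ of them.

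Now suppose that $(U,A)$ is not free. Choose a dead conjunction $y$ on a subset of $A$, all of whose proper restrictions are alive. Let $M$ be the set of coordinates where $y$ agrees with $c_U$, and omit the superscript $U$. On the concepts that agree with $c_U$ on $W$, the product $z_{A\setminus M}\prod_{a\in M}(1-z_{\{a\}})$ vanishes. On these concepts,
$$z_A=-\sum_{\emptyset\ne M'\subseteq M}(-1)^{|M'|}z_{A\setminus M'}.\tag{3.5}$$
We call (3.5) a *reduction*. When $\mathcal C[y]=\emptyset$ it holds on all of $\mathcal C$, and is a form of the missing-pattern identity used in [12].

Finally, a relation between monomials is *light* if, for each target, the monomials related to it have total capacity at most $\ell^K$ times its own. A composition of boundedly many light relations is light. Lemmas 6.3 and 6.4 show that reductions and changes of scale are light.

**Proof of Theorem 3.1.** Take an ordering that is regular in the sense of Lemma 6.1. Then (3.4) holds.

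Let $\delta=\varepsilon/(2d^3+2d)$, and let $\Lambda$ be the power of two in $[m^\delta,2m^\delta)$. Define
$$r_t=\max(m\Lambda^{-t},b),\qquad\Lambda_t=r_{t-1}/r_t\le\Lambda,$$
and let $n\le\lceil1/\delta\rceil$ be the first index with $r_n=b$. Put $H=\exp\sqrt{\log m}$. Below, $m^{o(1)}$ is uniform in $\mathcal C$ and $b$, for fixed $d$ and $\varepsilon$.

*Step 1: nodes.* We build a forest whose nodes are triples $(u,\kappa,p)$, with $u\in\mathcal C$ and $\kappa$ a conjunction, such that
$$Q(u,\kappa,p)=\{h\in\mathcal C[\kappa]:h=u\text{ on }[p-1]\}\ne\emptyset.$$
To *pin* a coordinate $a<p$ is to add the condition $h(a)=u(a)$ to $\kappa$. This does not change $Q$.

Each node has a *stage* $t$ and a scale $r$. The roots are the nodes $(u,\emptyset,m+1)$, with stage $1$ and scale $m$. All other nodes satisfy $2r<p\le4r$. Nodes of stage $t\le n$ satisfy $r_t\le r\le r_{t-1}$ and $2r_t<p\le2r_{t-1}+1$. Nodes of stage $n+1$ are leaves, with $r=b$ and $p=2b+1$.

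Let $U$ be the $r$-cell of $u$. The node carries two formal linear combinations $P_0$ and $P_1$ of free monomials $(U,A)$ with $A\subseteq\operatorname{dom}\kappa$. Like terms are never collected. We maintain, on all of $\mathcal C$,
$$\mathbf 1_\kappa=\mathbf 1_\kappa\,P_0\qquad\text{and}\qquad\mathbf 1_\kappa=\mathbf 1_{\kappa|[2r_{t-1}]}\,P_1,\tag{3.6}$$
where $\kappa|B$ is the restriction of $\kappa$ to $B$. Pinning preserves (3.6). At the roots, $P_0=P_1=1$. The combination $P_1$ will give the expansion, whereas $P_0$ only serves to count nodes.

*Step 2: children.* A node of stage $t\le n$ is processed as follows.

(a) Let $\sigma$ be the present size of $\mathcal C[\kappa]$. While there is an $a<p$ at which more than $\sigma/H$ members of the current $\mathcal C[\kappa]$ differ from $u$, pin $a$. This happens at most $H$ times.

(b) For each scale $r'\in[r_t,r]$, use Lemma 6.4 to rewrite all terms of $P_0$ and $P_1$ in monomials of the $r'$-cell $U'$ of $u$. Pin all the coordinates that the lemma requires. They lie in $[\min(2r,m)]\subseteq[p-1]$.

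(c) Classifying concepts by their first disagreement with $u$ gives
$$\mathbf 1_{Q(u,\kappa,p)}=\mathbf 1_{Q(u,\kappa,2r_t+1)}-\sum_{2r_t<p'<p}\mathbf 1_{Q(u,\ \kappa\wedge[h(p')\ne u(p')],\ p')}.\tag{3.7}$$
The first set on the right defines the *main child*, of stage $t+1$ and scale $r'=r_t$. Each nonempty set in the sum defines a *flip child*, of stage $t$ and scale $r'=s(p')/2$. Every child starts from the versions of $P_0$ and $P_1$ prepared in (b) for its scale.

(d) For a flip child, $p'$ is outside the domain of the parent's conjunction, so it occurs in no monomial. If $u(p')=c_{U'}(p')$, the new condition has indicator $z^{U'}_{\{p'\}}$, and we insert $p'$ in every monomial. Otherwise we leave the monomials unchanged. In both cases (3.6) holds.

(e) For the main child, the conditions on $(2r_t,2r_{t-1}]$ must be absorbed into $P_1$. By Lemma 6.2,
$$\mathbf 1_{\kappa|(2r_t,2r_{t-1}]}=\sum_{|E|\le d}\gamma_Ez^{U'}_E\quad\text{on }\mathcal C,$$
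with $E\subseteq\operatorname{dom}\kappa\cap(2r_t,2r_{t-1}]$. Multiplying $P_1$ by this sum restores (3.6).

Consider a resulting term, with set $A\cup E$, where $A=\{a_1>\dots>a_v\}$ and $v\le d$. We may take $E$ disjoint from $A$. While $v+|E|>d$, do the following. Put $j=d+1-|E|$. The set $\{a_1,\dots,a_j\}\cup E$ has $d+1$ elements, so we can apply (3.5) to $A\cup E$ with a conjunction on this subset. For each new term that still contains $A$, continue the loop with its smaller $E$. For each new term that has lost one of $a_1,\dots,a_j$, leave the loop.

Let $E^*$ be the value of $E$ when the loop condition was last tested. We call $i_t=|E^*|$ the *charge* of the term at stage $t$. Whichever way the loop ends, for every $j\le v$,
$$a_1,\dots,a_j\text{ all survive the loop}\quad\Longrightarrow\quad i_t\le d-j.\tag{3.8}$$

(f) In every child, apply reductions until all monomials are free. For each reduction made in (e) or (f), pin its set $W\subseteq[r']$ in the child, so that (3.6) remains valid.

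At a leaf, $\kappa|[2b]$ agrees with $u$, so (3.6) gives $\mathbf 1_Q=\mathbf 1_{[h=u\text{ on }[2b]]}P_1$. Summing over the leaves below $u$, with the signs in (3.7), yields (3.2).

*Step 3: the size of a node.* By (a), passing to a flip child divides $|\mathcal C[\kappa]|$ by at least $H$. Passing to a main child does not increase it. Hence the depth is at most
$$n+\frac{\log|\mathcal C|}{\log H}\le K\sqrt{\log m},$$
and a factor $\ell^K$ per generation amounts to $m^{o(1)}$ in total.

In one generation, the width of $\kappa$ grows by at most $H+1$, plus $\ell^K$ for each term processed. Apart from the multiplication in (e), the number of terms and the sum of their absolute coefficients grow by a constant factor. By Lemma 6.2, that multiplication costs a factor polynomial in the width of $\kappa$. It occurs only $n\le\lceil1/\delta\rceil$ times on a path.

By induction on the stage, the width, the number of terms and the sum of absolute coefficients are therefore all $m^{o(1)}$ at every node.

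*Step 4: loads.* Say that a collection of terms has *load at most $\phi$* if, for every monomial, the absolute coefficients of the terms carrying it sum to at most $\phi$ times its capacity. At the roots the load is $1$, for $P_0$ and for $P_1$.

By Lemmas 6.3 and 6.4, operations (b) and (f) multiply loads by at most $\ell^K$. The same is true of (d). Inserting $p'$ halves the capacity, and a given set arises from at most $d+1$ pairs $(A,p')$. When $p'$ is not inserted, it lies in $(u\oplus c_{U'})\cap(2r',4r']$. By Lemma 6.1, each term is then copied to at most $K\ell^3$ children of scale $r'$.

It follows that the terms of $P_0$, over the whole forest, have load $m^{o(1)}$. They have coefficients $\pm1$, and each node has at least one of them by (3.6). By Fact 3.1, there are at most $m^{d+o(1)}$ nodes. Together with Step 3, this proves (3.1).

For $P_1$ we must also account for (e). Since $E^*\subseteq(2r_t,2r_{t-1}]$,
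$$\omega_{r_t}(A)\le\Lambda_t^{i_t}\,\omega_{r_t}(A\cup E^*).$$
A given union $A\cup E^*$ arises from at most $2^{2d}$ sets $A$. Up to the moment when $E^*$ is defined, the sum of the absolute coefficients produced by one term has grown by a factor $m^{o(1)}$. After that moment, only boundedly many reductions occur.

Hence (e), restricted to the terms of charge $i_t$, multiplies the load by at most $m^{o(1)}\Lambda_t^{i_t}$. The terms of $P_1$ at the leaves with charges $(i_1,\dots,i_n)$ thus have load at most
$$m^{o(1)}\prod_{t=1}^n\Lambda_t^{i_t}.\tag{3.9}$$

*Step 5: the total charge.* Fix a term of $P_1$ at a leaf, with set $A^\star$, and follow its ancestors. Put
$$j_t=|A^\star\cap(2r_{t-1},m]|.$$
From stage $t$ on, only coordinates at most $2r_{t-1}$ are inserted in monomials. These $j_t$ coordinates therefore belong to the set $\{a_1>\dots>a_v\}$ with which the ancestor enters (e) at stage $t$.

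Call $t$ *exceptional* if $i_t>d-j_t$. By (3.8), the loop then deletes some $a^\dagger\in\{a_1,\dots,a_{j_t}\}$. We have $a^\dagger\ge a$, where $a$ is the smallest element of $A^\star\cap(2r_{t-1},m]$.

Let $t(a)\le t$ be the first stage such that $a>2r_{t(a)-1}$. From that stage on, no coordinate at least $a$ is inserted. So $a^\dagger$ is one of the at most $d$ coordinates present at the start of stage $t(a)$, and it is deleted only once from then on. As there are at most $d$ choices of $a$, at most $d^2$ stages are exceptional.

For $a\in A^\star$, let $\tau$ be the last stage in $[n]$ with $a\le2r_{\tau-1}$. Then
$$\prod_{t:\ a>2r_{t-1}}\Lambda_t=\frac{r_\tau}b\ge\frac{s(a)}{\Lambda b}.$$
Since all charges are at most $d$, we obtain
$$\prod_t\Lambda_t^{i_t}\le\Lambda^{d^3}\prod_t\Lambda_t^{d-j_t}\le\Lambda^{d^3}\Big(\frac mb\Big)^d\prod_{a\in A^\star}\frac{\Lambda b}{s(a)}\le\Lambda^{d^3+d}\,\omega_b(A^\star).$$
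Insert this bound in (3.9) and sum over the at most $(d+1)^n$ sequences of charges. As $\Lambda^{d^3+d}\le Km^{\varepsilon/2}$, inequality (3.3) follows. $\square$

## 4 Rates of convergence

We can now state the two main results. Let $k^\star=T^{1/(2\alpha+d)}$.

**Theorem 4.1.** *Let $T\ge2$, $k\ge d$ and $\varepsilon>0$. If $k\le k^\star$, then*
$$c\left(Tk^{2d}\log^dT\right)^{-\frac\alpha{2\alpha+3d}}\le R(T,k)\le KT^\varepsilon\left(Tk^{2d}\right)^{-\frac\alpha{2\alpha+3d}}.$$
*If $k\ge k^\star$, then*
$$c\,T^{-\frac\alpha{2\alpha+d}}\le R(T,k)\le K\,T^{-\frac\alpha{2\alpha+d}}.$$

**Theorem 4.2.** *For every $N\ge1$,*
$$c\,N^{-\frac\alpha{2\alpha+d+1}}\le R^{\rm seq}(N)\le K\,N^{-\frac\alpha{2\alpha+d+1}}.$$
*The upper bound is attained by giving every task $\lfloor N^{1/(2\alpha+d+1)}\rfloor$ labels.*

Below $k^\star$, the effective sample size is thus $Tk^{2d}$. Above $k^\star$, further labels do not improve the worst-case rate. In the first range the exponent is determined exactly, but we do not know whether the factor $T^\varepsilon$ can be removed.

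**Example 4.1.** If $k=d$, or more generally $k=T^{o(1)}$, then $R(T,k)=T^{-\alpha/(2\alpha+3d)+o(1)}$. This lies strictly between the two bounds of [13].

**Example 4.2.** Split $N$ labels into $T=N^{1-\gamma}$ tasks with $k=N^\gamma$ labels each, where $0<\gamma<1$. The risk is $N^{-e(\gamma)+o(1)}$, with
$$e(\gamma)=\min\left\{\frac{\alpha(1+(2d-1)\gamma)}{2\alpha+3d},\ \frac{\alpha(1-\gamma)}{2\alpha+d}\right\}.$$
The unique maximizer is $\gamma=1/(2\alpha+d+1)$. For $d=2$ and $\alpha=1$, two labels per task give the rate $N^{-1/8+o(1)}$, whereas $N^{1/5}$ labels per task give $N^{-1/5}$.

The upper bounds rest on two propositions.

**Proposition 4.1.** *If the mask has cost at most $\Gamma_0$, the estimate (2.3) satisfies*
$$\mathbb E\int|\hat f-f|\,\mathrm d\pi_0\le2L\Big(\frac{2d}m\Big)^\alpha+8\Gamma_0\sqrt{\frac{1+L}T}.$$

**Proof of Proposition 4.1.** Integrating over $I_1$ and then over $h_1$ gives
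$$\mathbb E\xi_1(g)=\mathbb E\left[\frac{\pi(V_S(g))}{\pi_0(V_S(g))}\,\Big|\,\mathcal E_g\right].$$
By (2.2) and the Hölder condition,
$$\int|\mathbb E\xi_1-f|\,\mathrm d\pi_0\le2L\,\mathbb E\rho(g,h)^\alpha,$$
where $g\sim\pi_0$, and $h$ is drawn from $\pi_0$ conditioned on $V_S(g)$.

Each of $g$ and $h$ is independent of $S$, and they label $S$ identically. Trained on these labels, the one-inclusion predictor has expected error at most $d/(m+1)$ for either target (Haussler et al. [7]). Thus $\mathbb E\rho(g,h)\le2d/m$, and Jensen's inequality gives the first term.

Given $S_1$, the variable $\mathbf 1_{[\operatorname{dom}y\subseteq I_1]}\mathbf 1_y(h_1|_{S_1})/q(y)$ has second moment at most $(1+L)\nu(\mathcal C[y])/q(y)$. Minkowski's inequality and the definition of $\mathcal E_g$ yield
$$\sqrt{\mathbb E\xi_1(g)^2}\le8\sqrt{1+L}\,\bar G(g).$$
The $\xi_i(g)$ are independent and identically distributed, so (2.2) gives the second term. $\square$

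**Proposition 4.2.** *Let $m\ge2$ be a power of two, $d\le k\le m$ and $\varepsilon>0$. There is a mask of cost at most $Km^{d/2+\varepsilon}(m/k)^d$.*

**Proof of Proposition 4.2.** Powers of $\ell$ can be absorbed by applying Theorem 3.1 with a smaller $\varepsilon$, so we may ignore them.

Suppose first that $k<4d\ell$. Take $b=1$, and let $I$ be a uniform $d$-subset of $[m]$. Each function in (3.2) is zero or the indicator of a conjunction of width at most $d+2$. By Lemma 6.2, it can be rewritten with conjunctions of width at most $d$ at the price of a constant factor. These have $q(y)\ge m^{-d}$. By (3.1), the cost is at most $Km^{3d/2+\varepsilon}$, which suffices because $k<4d\ell$.

Suppose now that $k\ge4d\ell$, and let $b$ be the largest power of two not exceeding $k/(2\ell)$. Then $d\le b<m$. Let $I$ consist of $[2b]$ and of independent uniform $b$-subsets of the intervals $(s,2s]$, for the scales $2b\le s\le m/2$. Then $|I|\le(\ell+2)b\le k$. Since $\binom bj/\binom sj\ge(b/(es))^j$ for $j\le d$,
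$$\mathbb P([2b]\cup A\subseteq I)\ge e^{-d}q_A,\qquad\text{where }q_A=\prod_{a\in A}\frac b{s(a)}.$$

Write $\nu_{U,A}=\nu(U\cap[z^U_A=1])$, and note that $\omega_b(A)=(m/b)^dq_A$. By the Cauchy–Schwarz inequality, (3.1) and (3.3),
$$\begin{aligned}
\sum_u\Gamma(u)&\le K\sum_{U,A}\sum_{u\in U}|\lambda_{u,A}|\sqrt{\nu_{U,A}/q_A}\\
&\le K\Big(m^{d+\varepsilon}\sum_{U,A}m^\varepsilon\,\omega_b(A)^2\,\nu_{U,A}/q_A\Big)^{1/2}\\
&=Km^{d/2+\varepsilon}\Big(\frac mb\Big)^d\Big(\sum_{U,A}q_A\nu_{U,A}\Big)^{1/2}.
\end{aligned}$$
For $h\in U$, inequality (3.4) gives
$$\sum_{|A|\le d}q_Az^U_A(h)\le(1+|h\oplus c_U|_b)^d\le\ell^K.$$
Hence $\sum_{U,A}q_A\nu_{U,A}\le\ell^K$. As $b>k/(4\ell)$, the result follows. $\square$

**Proof of the upper bounds in Theorems 4.1 and 4.2.** If $k\le k^\star$, the number $m_0=(Tk^{2d})^{1/(2\alpha+3d)}$ lies between $k$ and $k^\star$. Let $m$ be the power of two in $[m_0,2m_0)$. The two propositions bound the risk by
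$$K\left(m^{-\alpha}+\frac{m^{3d/2+\varepsilon}}{k^d\sqrt T}\right)\le KT^\varepsilon m_0^{-\alpha}.$$

Next, for any integer $m\le k$, the mask $I=[m]$ has $\Gamma(u)\le\sqrt{\nu(\{u\})}$. By Sauer's lemma and the Cauchy–Schwarz inequality, its cost is at most $(m+1)^{d/2}$. The risk is then at most
$$K\left(m^{-\alpha}+\sqrt{m^d/T}\right).$$
For $k\ge k^\star$, take $m=\lceil k^\star\rceil$. For Theorem 4.2, take $m=k=\lfloor N^{1/(2\alpha+d+1)}\rfloor$ and $T=\lfloor N/k\rfloor$. $\square$

## 5 Lower bounds

One model serves for all the lower bounds. It is a product of $d$ interval censoring models (see Groeneboom and Wellner [6]). Let $D$ be uniform on $\mathcal X=[d]\times[0,1]$, and set
$$h_\vartheta(j,x)=\mathbf 1_{[x\le\vartheta_j]},\qquad\vartheta\in[0,1]^d.$$
This class has VC dimension $d$, and $\rho(h_\vartheta,h_{\vartheta'})=\|\vartheta-\vartheta'\|_1/d$. We take for $\pi_0$ the Lebesgue measure.

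Let $m$ be a multiple of $4$, and cut $[0,1]^d$ into cubes of side $1/m$. For each of the $(m/2)^d$ cubes $J\subseteq[1/4,3/4]^d$, put
$$\psi_J(\vartheta)=\mathbf 1_J(\vartheta)\prod_{j=1}^d\sin(2\pi m\vartheta_j).$$
For a vector of signs $\tau$, define $f_\tau=1+\gamma\sum_J\tau_J\psi_J$, with $\gamma=c_0m^{-\alpha}$. The sum is bounded by $1$ in absolute value and is $2\pi m$-Lipschitz for $\|\cdot\|_1$. So $f_\tau\in\mathcal F$ and $f_\tau\ge1/2$ when the constant $c_0$ is small enough.

We use Assouad's method (Tsybakov [10]). Let $\mathbf P_\tau$ be the law of the data, and let $\tau^J$ be $\tau$ with the sign at $J$ reversed. Comparing $f_\tau$ and $f_{\tau^J}$ on $J$ shows that the risk, averaged over $\tau$, is at least
$$\gamma\sum_J\|\psi_J\|_1\left(1-\operatorname{avg}_\tau\mathrm{TV}(\mathbf P_\tau,\mathbf P_{\tau^J})\right).$$
By Pinsker's and Jensen's inequalities, this is at least $c\,m^{-\alpha}$ provided that
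$$\operatorname{avg}_{\tau,J}\mathrm{KL}(\mathbf P_\tau\|\mathbf P_{\tau^J})\le1/2.\tag{5.1}$$

**Proof of the lower bounds in Theorem 4.1.** The points of a task cut each axis into intervals, and its labels identify the product of intervals containing $\vartheta$. Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$\mathrm{KL}(\mathbf P_\tau\|\mathbf P_{\tau^J})\le8T\gamma^2\,\mathbb E\prod_{j=1}^dY_j,\qquad Y_j=\sum_B\frac1{|B|}\Big(\int_{B\cap J_j}\sin(2\pi mx)\,\mathrm dx\Big)^2.$$
Here $J_j$ is the $j$th side of $J$, and $B$ runs over the intervals of axis $j$.

By the Cauchy–Schwarz inequality, $Y_j\le1/m$, and adding points does not decrease $Y_j$. We may therefore give every axis $k$ independent uniform points, which makes the $Y_j$ independent.

An interval contributes only if it has an endpoint in $J_j$. It then contributes at most $\chi(|B|)$, where $\chi(x)=\min(x,1/m)^2/x$. On average, $k/m$ points fall in $J_j$. Given such a point, the length of the interval on either side of it has density at most $k$ on $(0,1/4)$. Hence
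$$\mathbb EY_j\le\frac{2k}m\Big(k\int_0^{1/4}\chi(x)\,\mathrm dx+\frac4{m^2}\Big)\le\frac{Kk^2\log m}{m^3}.$$
Consequently,
$$\mathrm{KL}(\mathbf P_\tau\|\mathbf P_{\tau^J})\le Kc_0^2\,Tm^{-2\alpha}\min\left\{\frac1m,\frac{k^2\log m}{m^3}\right\}^d.$$

Let $m$ be the smallest multiple of $4$ that is at least
$$\min\left\{k^\star,\ (Tk^{2d}\log^dT)^{1/(2\alpha+3d)}\right\}.$$
Then $\log m\le K\log T$, so (5.1) holds for small $c_0$. This gives both lower bounds. $\square$

**Proof of the lower bound in Theorem 4.2.** We give the design extra information. When a task is first selected, we reveal the cube containing its parameter. The law of this cube does not depend on $\tau$, since each $\psi_J$ integrates to zero.

The first time the task receives a point $(j,x)$ with $x$ in the $j$th side of its cube, we reveal the parameter itself. All labels are functions of the points and of the revealed information.

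Let $N_J$ be the number of revealed parameters lying in $J$. At each step, a parameter is revealed with conditional probability at most $1/m$, so $\sum_J\mathbb E_\tau N_J\le N/m$. Until it is revealed, the parameter of a task in $J$ has conditional density $m^df_\tau$ on $J$. The chain rule therefore gives
$$\mathrm{KL}(\mathbf P_\tau\|\mathbf P_{\tau^J})\le8\gamma^2\,\mathbb E_\tau N_J.$$
The left side of (5.1) is thus at most $Kc_0^2Nm^{-(2\alpha+d+1)}$. Take for $m$ the smallest multiple of $4$ that is at least $N^{1/(2\alpha+d+1)}$, and take $c_0$ small. $\square$

## 6 Technical lemmas

We return to the notation of section 3. Let $n_0=\lceil32(d+1)^2\log(4m)\rceil$, and let $\mathcal Z$ be the family of sets
$$\Big\{a:\ \big|\{i\le n_0:g_i(a)\ne g_0(a)\}\big|>\frac{n_0}{4d+4}\Big\},\qquad g_0,g_1,\dots,g_{n_0}\in\mathcal C.\tag{6.1}$$
This family contains every $g\oplus h$ with $g,h\in\mathcal C$, and $|\mathcal Z|\le\exp(K\ell^2)$.

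For an $r$-cell $U$, a set $A\subseteq(r,m]$ with $|A|<d$, and $g,g'\in\mathcal C$, put
$$Z(U,A,g,g')=\{a\in(g\oplus g')\cap(r,m]:\ a\notin A,\ (U,A\cup\{a\})\text{ is free}\}.$$

**Lemma 6.1.** *There is an integer $\beta\le K\ell^3$ such that at least three quarters of the orderings are* regular, *meaning that for every scale $r$:*

*(i) every $Z\in\mathcal Z$ disjoint from $[r]$ satisfies $|Z|_r\le\beta$;*

*(ii) every $Z=Z(U,A,g,g')$, with $U$ an $r$-cell, satisfies $|Z|_r\le\beta(1+|Z\cap(r,2r]|)$.*

**Proof of Lemma 6.1.** Order the coordinates uniformly at random. Fix scales $r\le s\le m/2$ and an integer $\beta_0\ge4$.

For (i), fix $Z\in\mathcal Z$. Given that $|Z\cap[2s]|=j>\beta_0s/r$, the probability that $Z$ misses $[r]$ is at most $(1-r/(2s))^j\le e^{-\beta_0/2}$.

For (ii), condition on the first $r$ coordinates. This determines all the sets in question, of which there are at most $m^K$. Given that $|Z\cap(r,2s]|=j>\beta_0s/r$, the variable $|Z\cap(r,2r]|$ is hypergeometric with mean at least $jr/(2s)$. By Chernoff's bound, it is smaller than $jr/(4s)$ with probability at most $e^{-\beta_0/16}$.

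Take $\beta_0$ to be a large multiple of $\ell^2$ and apply the union bound. With probability at least $3/4$, the quantity $(r/s)|Z\cap(s,2s]|$ is always at most $\beta_0$ in case (i), and at most $\max(\beta_0,4|Z\cap(r,2r]|)$ in case (ii). Summing over $s$ gives the result with $\beta=\ell\beta_0$. $\square$

**Lemma 6.2.** *Let $y$ be a conjunction of width $v$, let $g\in\{0,1\}^m$, and put $z_E(h)=\prod_{a\in E}\mathbf 1_{[h(a)\ne g(a)]}$. Then, on $\mathcal C$,*
$$\mathbf 1_y=\sum_{E\subseteq\operatorname{dom}y,\ |E|\le d}\gamma_Ez_E,\qquad\text{with }\sum_E|\gamma_E|\le K(v+1)^{2d}.$$

**Proof of Lemma 6.2.** If $v\le2d$, expand $\mathbf 1_y$ in the $z_E$. Every set of $d+1$ coordinates has an unrealized pattern, so boundedly many uses of (3.5) bring all degrees down to at most $d$.

Now let $v>2d$, and replace $\mathcal C$ by its projection on $\operatorname{dom}y$. By linear programming duality, it suffices to show that $\|\sigma\|_1\le Kv^{2d}$ for every signed measure $\sigma$ on $\mathcal C$ such that $|\int z_E\,\mathrm d\sigma|\le1$ whenever $|E|\le d$. Let $\sigma_B$ be the marginal of $\sigma$ on a set $B$ of coordinates. By the first case, $\|\sigma_B\|_1\le K$ when $|B|=2d$.

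The one-inclusion graph of $\mathcal C|_B$ joins the patterns that differ in one coordinate. It has an orientation with out-degrees at most $d$ (Haussler et al. [7]). Deleting a coordinate merges the endpoints of the edges in that direction. Each merger lowers the norm by at most twice the absolute mass of the tail of the edge. Therefore
$$\sum_{a\in B}\left(\|\sigma_B\|_1-\|\sigma_{B\setminus\{a\}}\|_1\right)\le2d\,\|\sigma_B\|_1.$$
Let $\eta_j$ be the average of $\|\sigma_B\|_1$ over the sets of size $j$. Then $\eta_{j-1}\ge(1-2d/j)\eta_j$, and hence
$$\|\sigma\|_1=\eta_v\le\binom v{2d}\eta_{2d}\le Kv^{2d}.\qquad\square$$

In the last two lemmas, the ordering is regular.

**Lemma 6.3.** *Relate $(U,A)$, where $|A|\le2d$, to every $(U,A\setminus M')$ that can occur in a reduction (3.5). This relation is light.*

**Proof of Lemma 6.3.** Let $U$ be an $r$-cell. For each conjunction $y_0$ alive at $U$, fix a witnessing probability $\mu$, and put
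$$F(y_0)=\Big\{a:\ \mu\big(h(a)\ne c_U(a)\big)>\frac1{2d+2}\Big\}.$$
By Hoeffding's inequality, there are $g_1,\dots,g_{n_0}$ whose empirical frequencies are within $1/(8d+8)$ of those of $\mu$ at every coordinate. With $g_0=c_U$, the set (6.1) then contains $F(y_0)$. It also misses $[r]$, because $\theta_{d+1}=1/(8d+8)$. Thus $|F(y_0)|_r\le\beta$.

Fix a target $(U,A_0)$. Consider a reduction that reaches it by deleting $M'$, using the conjunction $y$. The restriction $y_0$ of $y$ to $A_0$ is alive, and there are at most $3^{2d}$ possibilities for it.

Under the witness $\mu$ of $y_0$, agreement with $c_U$ on all of $M'$ has probability less than $1/2$. Otherwise, conditioning on this event would show that $y$ is alive, since $2\theta_j=\theta_{j+1}$. As $|M'|\le d+1$, some $a\in M'$ belongs to $F(y_0)$.

Add the condition $h(a)=c_U(a)$ to $y_0$ and repeat the argument until $M'$ is exhausted. This is legitimate because all proper restrictions of $y$ are alive.

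We have listed $M'$ so that each element lies in a set $F$, determined by $y_0$ and the preceding elements, with $|F|_r\le\beta$. The total capacity of the monomials related to $(U,A_0)$ is therefore at most
$$3^{2d}\left(\beta+\dots+\beta^{d+1}\right)\omega_r(A_0).\qquad\square$$

**Lemma 6.4.** *There is a light relation with the following property. Let $(U,A)$ be free at scale $r$, let $u\in U$, and let $U'$ be the cell of $u$ at a scale $r'\le r$. There is a set $W\subseteq[\min(2r,m)]$, with $|W|\le K$, such that on the concepts agreeing with $u$ on $W$, the function $z^U_A$ is a sum of at most $2^d$ terms $\pm z^{U'}_{A'}$. In each term, $|A'|\le d$, $A'\subseteq A\cup W$, and $(U,A)$ is related to $(U',A')$.*

**Proof of Lemma 6.4.** For $r'=r$, use the identity relation. Otherwise let $\Delta=c_U\oplus c_{U'}$. The factor $z^U_{\{a\}}$ equals $z^{U'}_{\{a\}}$ for $a\notin\Delta$, and $1-z^{U'}_{\{a\}}$ for $a\in\Delta$. So
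$$z^U_A=\sum_{M\subseteq A\cap\Delta}\pm z^{U'}_{A\setminus M}.$$
We may multiply each term by factors $z^{U'}_{\{a\}}$ that equal $1$ at $u$, provided we put their coordinates in $W$. We choose these factors in two steps, so as to make the relation light.

*Replacing the elements of $M$.* Start from $A$ and treat the elements $a\in M$ one at a time, keeping the current set free at $U$. Write the current set as $A_0\cup\{a\}$, with $a\notin A_0$. Then $a$ belongs to $Z=Z(U,A_0,c_U,c_{U'})$. Put
$$v=\left\lfloor\frac{|Z\cap(r,2r]|}{\beta+1}\right\rfloor.$$
By Lemma 6.1(ii), $|Z|_r\le\beta(\beta+1)(v+1)$.

If $v=0$, delete $a$. The sets sent in this way to $A_0$ have total capacity at most $\beta(\beta+1)\,\omega_r(A_0)$.

If $v\ge1$, fix $v$ disjoint blocks of $\beta+1$ elements in $Z\cap(r,2r]$. Each element of $Z$ contributes at most $1$ to $|Z|_r$. We can thus assign the elements of $Z$ to the blocks so that the set $Z'$ assigned to any one block satisfies
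$$|Z'|_r\le|Z|_r/v+1\le2\beta(\beta+1)+1.$$
The blocks and the assignment do not depend on $u$.

By Lemma 6.1(i), $u$ differs from $c_U$ in at most $\beta$ coordinates of $(r,2r]$. The block assigned to $a$ therefore contains some $a'$ with $u(a')=c_U(a')\ne c_{U'}(a')$. Replace $a$ by $a'$. The new set is free by the definition of $Z$. Given the new set, there are at most $d$ choices of $a'$, and each determines $A_0$ and the block. Since $r/s(a')=1$, this move is light.

After at most $d$ moves, we reach a free monomial $(U,A^*)$ with $A^*\supseteq A\setminus M$. Its additional coordinates lie in $(r,2r]\cap(u\oplus c_{U'})$.

*Encoding the cell.* We use down-shifting (Alon [2], Frankl [4]). Given a family of sets and an element $a$, remove $a$ from each member for which the result is not already a member. This operation is injective and creates no new shattered set. Repeating it leads to a family closed under subsets. Hence every family of VC dimension at most $j$ admits an injection that sends each member to one of its subsets of size at most $j$.

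Fix $U'$, $r$ and $A^*$. Apply this to the sets $(c_U\oplus c_{U'})\cap(r',r]$, where $U$ runs over the $r$-cells in $U'$ for which $(U,A^*)$ is free. By Fact 3.1, these cells receive distinct sets
$$B(U)\subseteq(c_U\oplus c_{U'})\cap(r',r],\qquad|B(U)|\le d-|A^*|.$$

Take $A'=A^*\cup B(U)$. All the added factors equal $1$ at $u$, as required. Given $r$, the monomial $(U',A')$ determines $A^*=A'\cap(r,m]$, then $B(U)$, and then $U$. Moreover,
$$\omega_{r'}(A')\ge\Big(\frac m{r'}\Big)^d\Big(\frac{r'}r\Big)^{|A'|}\prod_{a\in A^*}\frac r{s(a)}\ge\omega_r(A^*).$$
There are at most $\ell$ choices of $r$, so this last step is light as well. $\square$
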